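# Two-sided defect-based error bounds for the Krylov approximation of φ-functions, with a step size barrier for the exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defect-based error estimates for the Krylov approximation of $\varphi_p(tA)v$ are usually justified as upper bounds, or in the limit $t\to0$. We ask up to which step size the data of $m$ Arnoldi steps determine the error norm from both sides. We assume exact arithmetic and $\|A-cI\|_2\le r$, with $|c|\le r$ if $p\ge1$.

For $rt<(m+p+1)/2$ the error norm is enclosed by explicit multiples of Saad's estimate, centered at $c$. If $A$ is skew-Hermitian and $c$ is imaginary, the factors $1/\sqrt2$ and $\sqrt5/2$ suffice, and no better absolute constants exist. For $t\|A\|_2<(m+p)/2$ we also quantify the accuracy of the defect integral and its quadrature estimates.

For the exponential and odd $m$, a two-sided a posteriori bound with a uniform factor exists if and only if $rt$ is smaller than the first positive zero of the Bessel function $J_{m/2}$. For large even $m$ this barrier is located to within $1$.

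## 1 Introduction

**Overview of earlier work.** Krylov methods for the matrix exponential and the $\varphi$-functions select their step size with an a posteriori error estimate. Common choices are the first term of Saad's error expansion [Sa92, Si98] and the generalized residual estimate [HLS98].

Jia and Lv [JL15] bound the error by a version of Saad's estimate that is maximized over $[0,t]$. Their prefactor is $1+t\|Av_{m+1}\|_2$ in the skew-Hermitian case. Jawecki, Auzinger and Koch [JAK20] show that Saad's estimate is asymptotically correct for $t\to0$, and that it is an upper bound for Hermitian negative semidefinite $A$. Two-sided bounds based on Gauss quadrature are known for Stieltjes functions of Hermitian matrices [FS16]. These use sign properties which are lost for oscillatory problems.

Jawecki [Ja20] bounds the error for dissipative $A$ by the integral of the defect norm, and studies the defect as a divided difference of the exponential over the Ritz values. His enclosure of this integral uses an inequality of McCurdy, Ng and Parlett [MNP84] and requires $t|\operatorname{Im}\lambda|<\pi/2$ for all Ritz values $\lambda$. For larger steps he justifies quadrature estimates under monotonicity assumptions, and observes that clustered Ritz values can make the defect oscillate. Sharp bounds for exponential divided differences over real nodes are given in [ZEB25].

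**Overview of the results.** A Krylov space of dimension $m$ is meant for steps with $t\|A\|_2$ of order $m$. The works above do not say whether any estimate stays comparable to the true error for such steps when the Ritz values are complex. This is the question studied here.

Section 2 fixes the setting, in which $\|A-cI\|_2\le r$. Section 3 states two theorems on divided differences over nodes in a disc: a zero-free range and a complex mean value theorem. In Section 4 they yield two-sided error bounds for $rt<(m+p+1)/2$ (Theorem 3). Subsection 4.1 treats the estimates of [Ja20] in a similar range, without monotonicity assumptions.

Subsection 4.2 shows, for $p=0$, that no estimate of any kind can have a substantially larger range (Theorem 5). The transition is abrupt. For skew-Hermitian $A$, the Krylov data determine the error norm within a factor $\sqrt2$ at $rt=(m+1)/2$, and within no uniform factor once $rt$ exceeds $m/2+1.47\ldots m^{1/3}+O(1)$. Section 5 shows that the constants are sharp.

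Two results from other fields are related to Section 3. For an even number of imaginary nodes, the zero-free range can also be deduced from the critical lengths of cycloidal spaces found by Carnicer, Mainar and Peña [CMP17]. Theorem 2(a) is close in spirit to Ruscheweyh's convolution theorem for prestarlike functions [Ru77]. The proofs in Appendices A and B use neither result.

## 2 Problem setting and Krylov approximation

Let $A\in\mathbb C^{n\times n}$, $v\in\mathbb C^n$, $\beta=\|v\|_2$ and $t>0$. We assume exact arithmetic and $m$ Arnoldi steps without breakdown,
$$AV_m=V_mH_m+h\,v_{m+1}e_m^*,\qquad h=h_{m+1,m}>0 .$$
Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $H_m$, and let $\gamma_m>0$ be the product of its subdiagonal entries. With $\varphi_p(z)=\sum_{j\ge0}z^j/(j+p)!$, the error and the scalar defect are
$$l_{p,m}(t)=\beta V_m\varphi_p(tH_m)e_1-\varphi_p(tA)v,\qquad \delta_{p,m}(t)=\beta t^pe_m^*\varphi_p(tH_m)e_1 .$$

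**Representation by divided differences.** For a list of nodes $X=(x_1,\dots,x_k)$, repetitions allowed, let $f_X(t)$ be the divided difference of $x\mapsto e^{tx}$ over $X$. Appending a node $z$ gives
$$f_{X,z}(t)=\int_0^te^{(t-s)z}f_X(s)\,ds,\qquad f_{X,z}'=zf_{X,z}+f_X. \tag{2.1}$$
Throughout, we put
$$N=m+p,\qquad \Lambda=(\lambda_1,\dots,\lambda_m,0,\dots,0)\in\mathbb C^N,\qquad E(z)=f_{\Lambda,z}(t).$$
By [Ja20, Section 3] we have $\delta_{p,m}=\beta\gamma_mf_\Lambda$ and
$$l_{p,m}(t)=-\frac h{t^p}\int_0^te^{(t-s)A}v_{m+1}\,\delta_{p,m}(s)\,ds=-\frac{\beta h\gamma_m}{t^p}\,E(A)v_{m+1}. \tag{2.2}$$

**Error estimates.** Replacing $A$ in (2.2) by a scalar $a$ gives Saad's estimate centered at $a$,
$$\zeta^{(a)}=\beta h\gamma_mt^{-p}|E(a)| .$$
The usual form is $\zeta^{(0)}=\beta ht\,|e_m^*\varphi_{p+1}(tH_m)e_1|$. For general $a$, extend $H_m$ to a matrix $\widehat H$ of order $N+1$, with new diagonal entries $0,\dots,0,a$ and new subdiagonal entries $1$. Then $\gamma_mE(a)$ is the lower left entry of $e^{t\widehat H}$.

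The defect integral, the generalized residual estimate and the effective order estimate are
$$L=\frac h{t^p}\int_0^t|\delta_{p,m}(s)|\,ds,\qquad \zeta^{\rm res}=ht^{1-p}|\delta_{p,m}(t)|,\qquad \zeta^{\rm eff}=\frac{\zeta^{\rm res}}{\rho(t)+1},$$
where $\rho(t)=t\,(\log|f_\Lambda(t)|)'$ is the effective order. If $A$ is dissipative, that is, $A+A^*\le0$, then (2.2) gives $\|l_{p,m}(t)\|_2\le L$.

**Assumptions.** For $c\in\mathbb C$ and $r>0$ let $D=\{z:|z-c|\le r\}$. We consider two settings.

- **(D)** $\|A-cI\|_2\le r$, and $0\in D$ if $p\ge1$.
- **(S)** In addition, $A$ is skew-Hermitian and $c\in i\mathbb R$. We then write $S=D\cap i\mathbb R$.

The nodes $\Lambda$ lie in $D$ under (D), and in $S$ under (S). Von Neumann's inequality states that $\|F(A)\|_2\le\max_D|F|$ for $F$ holomorphic near $D$. We apply it to $E$, and to $1/E$ if $E$ has no zero in $D$. This gives
$$\min_{z\in D}\zeta^{(z)}\le\|l_{p,m}(t)\|_2\le\max_{z\in D}\zeta^{(z)}. \tag{2.3}$$
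Under (S), the spectral theorem gives (2.3) with $S$ in place of $D$.

## 3 The logarithmic derivative of exponential divided differences

By (2.3), we need to control the variation of $E$ over $D$. For a list $X$ of $k$ nodes define
$$g_X(t)=\frac{f_X'(t)}{f_X(t)}-\frac{k-1}t .$$
This function is meromorphic in $t$ and regular at $t=0$. For complex $u\ne0$ and $b$,
$$f_{uX+b}(t)=e^{tb}u^{1-k}f_X(ut),\qquad g_{uX+b}(t)=u\,g_X(ut)+b. \tag{3.1}$$
Hence statements about nodes in $D$ reduce to the case $c=0$, $r=1$.

Let $\operatorname{avg}X$ be the mean of the nodes, and let $\operatorname{var}X=\frac1k\sum_j|x_j-\operatorname{avg}X|^2$. For nodes in $D$ we have $\operatorname{var}X\le r^2$. Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$, and put
$$q_\nu=J_{\nu+1}/J_\nu,\qquad w_\nu(\tau)=\tau^\nu J_\nu(\tau).$$
The Bessel recurrences [Wa44] give
$$q_\nu'=1+q_\nu^2-\frac{2\nu+1}\tau q_\nu,\qquad \frac{w_\nu'}{w_\nu}=\frac{2\nu}\tau-q_\nu=\frac{J_{\nu-1}}{J_\nu}. \tag{3.2}$$

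**Theorem 1.** *Let $X\in D^k$, $\nu=(k-1)/2$ and $0<rt<j_\nu$. Then $f_X(t)\ne0$, and*
$$|g_X(t)-\operatorname{avg}X|\le(\operatorname{var}X)^{1/2}\,q_\nu(rt).$$

*Proof.* See Appendix A.

For even $k$ both statements are sharp. Let $X_k^*$ consist of $i$ and $-i$, each repeated $k/2$ times. The Laplace transform of $f_{X_k^*}$ is $(s^2+1)^{-k/2}$, so
$$f_{X_k^*}=C_k\,w_{(k-1)/2}\quad\text{with a constant }C_k>0. \tag{3.3}$$

**Corollary 1.** *If $c$ and the nodes in Theorem 1 are imaginary, then $|f_X(t)|/w_\nu(rt)$ is nondecreasing for $0<rt<j_\nu$.*

*Proof.* By (3.2), its logarithmic derivative is $\operatorname{Re}g_X(t)+rq_\nu(rt)$. This is nonnegative by Theorem 1. ∎

For real nodes, the Hermite–Genocchi formula shows that $g_X(t)$ lies in their convex hull. The next theorem is a substitute for complex nodes.

**Theorem 2.** *Let $X\in D^k$ and $0<rt\le k/2$.*

*(a) We have $f_X(t)\ne0$ and $g_X(t)\in D$.*

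*(b) If $c$ and the nodes are imaginary, then $|\operatorname{Re}(g_X(t)-c)|+|\operatorname{Im}(g_X(t)-c)|\le r$.*

*Proof.* See Appendix B.

**Corollary 2 (mean value form).** *Assume (D), $rt\le(N+1)/2$ and $a,z\in D$. Then $E(z)\neq0$, and there are $\omega_1,\omega_2\in D$ with*
$$\frac{f_\Lambda(t)}{E(z)}=\frac Nt+\omega_1-z,\qquad \frac{E(z)}{E(a)}=\frac{(N+1)/t+\omega_2-a}{(N+1)/t+\omega_2-z}. \tag{3.4}$$
*Under (S) and for $a,z\in S$, the point $\omega_2$ lies in the square described in Theorem 2(b).*

*Proof.* For a list $X$ of $k$ nodes, (2.1) reads
$$f_X=(k/t+g_{X,z}-z)\,f_{X,z}. \tag{3.5}$$
The first identity follows with $\omega_1=g_{\Lambda,z}(t)$. For the second, use (3.5) to express both $f_{\Lambda,a}$ and $f_{\Lambda,z}$ through $f_{\Lambda,a,z}$, and put $\omega_2=g_{\Lambda,a,z}(t)$. Theorem 2 applies to these lists of $N+1$ and $N+2$ nodes. ∎

## 4 Computable two-sided error bounds for the Krylov propagator

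**Theorem 3.** *Let $p\in\mathbb N_0$ and $\theta=rt/(m+p+1)$.*

*(a) Assume (D) and $\theta<1/2$. For $a\in D$ and $\alpha=|a-c|/r$,*
$$\bigl(1-(1+\alpha)\theta\bigr)\,\zeta^{(a)}\le\|l_{p,m}(t)\|_2\le\frac{1-(1-\alpha)\theta}{1-2\theta}\,\zeta^{(a)} .$$

*(b) Assume (S) and $\theta\le1/2$. Then*
$$\frac{\zeta^{(c)}}{\sqrt{1+4\theta^2}}\le\|l_{p,m}(t)\|_2\le\sqrt{1+\theta^2}\;\zeta^{(c)} .$$
*In particular, $\|l_{p,m}(t)\|_2/\zeta^{(c)}$ lies in $[1/\sqrt2,\sqrt5/2]$. For any other center $a\in S$, the bounds hold with the factors $(1+4\theta^2)^{\mp1/2}$.*

*Proof.* By (2.3) it suffices to bound $|E(z)/E(a)|$. Normalize the nodes to $c=0$, $r=1$ by (3.1). Then (3.4) becomes
$$\frac{E(z)}{E(a)}=\frac{Z-a}{Z-z},\qquad Z=\frac1\theta+\omega_2 .$$

(a) We have $1/|Z|\le M:=\theta/(1-\theta)<1$. Therefore
$$\frac{1-\alpha M}{1+M}\le\Bigl|\frac{1-a/Z}{1-z/Z}\Bigr|\le\frac{1+\alpha M}{1-M},$$
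and these are the asserted constants.

(b) Put $b=|\operatorname{Im}Z|\le1$ and $R=\operatorname{Re}Z$. Theorem 2(b) gives
$$R\ge\frac1\theta-(1-b)\ge\frac1\theta-\frac{1-b}{2\theta}=\frac{1+b}{2\theta}\ge\frac b\theta .$$
Hence $|Z|\le R\sqrt{1+\theta^2}$, and for every $z\in S$,
$$R\le|Z-z|\le\sqrt{R^2+(1+b)^2}\le R\sqrt{1+4\theta^2}.$$
The same bounds hold for $|Z-a|$. Thus $|E(z)/E(0)|\le\sqrt{1+\theta^2}$, and
$$(1+4\theta^2)^{-1/2}\le|E(z)/E(a)|\le(1+4\theta^2)^{1/2}\qquad(a,z\in S). \tag{4.1}$$
This proves (b). ∎

**Remark 1.** Part (a) requires neither normality nor dissipativity. If only the numerical range of $A$ is known to lie in $D$, then $\|F(A)\|_2\le2\max_D|F|$ by [OA75]. Part (a) then holds with the lower bound halved and the upper bound doubled.

### 4.1 The defect integral and its quadrature estimates

**Theorem 4.** *Let $N=m+p$.*

*(a) Assume only that $|\lambda_j|\le r$ for all Ritz values, and that $rt<N/2$. Then*
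$$|\rho(t)-(N-1)|\le rt,\qquad L\le\frac{\zeta^{\rm res}}{N-rt},\qquad |\zeta^{\rm eff}-L|\le\frac{2}{N-2rt}\,L .$$

*(b) Assume (D) and $rt<N/2$. Then*
$$\frac{\zeta^{\rm res}}{N+2rt}\le\|l_{p,m}(t)\|_2\le\frac{\zeta^{\rm res}}{N-2rt}.$$

*(c) If $A$ is dissipative and $t\|A\|_2<N/2$, then $L/4\le\|l_{p,m}(t)\|_2\le L$.*

*Proof.* (a) Apply Theorem 2(a) to the rotated lists $u\Lambda$ with $|u|=1$. By (3.1), $g_\Lambda$ is holomorphic and bounded by $r$ on the complex disc $|s|\le N/(2r)$. Since $\rho(s)=N-1+s\operatorname{Re}g_\Lambda(s)$, this gives the first claim. With Cauchy's estimate for $g_\Lambda'$ we also obtain, for $0<s\le t$,
$$1+\rho(s)\ge d:=N-rt,\qquad |\rho'(s)|\le r+\frac{2r^2s}{N-2rs}\le\frac{rN}{N-2rt}.$$

Let $\phi=|f_\Lambda|$ and $\Phi(s)=\int_0^s\phi$. From $(s\phi)'=(1+\rho)\phi$ we get $d\,\Phi(s)\le s\phi(s)$. At $s=t$ this is the second claim. It also gives $\int_0^t\Phi\le t\Phi(t)/d$.

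Integration by parts yields
$$t\phi(t)-(1+\rho(t))\Phi(t)=-\int_0^t\rho'(s)\Phi(s)\,ds .$$
Dividing by $(1+\rho(t))\Phi(t)$ and using $rt\le N/2\le d$, we find
$$\Bigl|\frac{\zeta^{\rm eff}}L-1\Bigr|\le\frac{rtN}{(N-2rt)\,d^2}\le\frac2{N-2rt}.$$

(b) By (3.4), $t|f_\Lambda(t)/E(z)|$ lies between $N-2rt$ and $N+2rt$ for $z\in D$. Now use (2.3).

(c) Take $c=0$ and $r=\|A\|_2$. Parts (a) and (b) give
$$L\le\frac{N+2rt}{N-rt}\|l_{p,m}(t)\|_2\le4\|l_{p,m}(t)\|_2 .$$
The other inequality was noted in Section 2. ∎

Thus, for a fixed ratio $rt/N<1/2$, the effective order quadrature has relative error $O(1/N)$, whether or not $\rho$ is monotone.

**Remark 2.** Assume (S) and $N\ge2$. By Corollary 1 and (3.2), the defect norm increases as long as $rt\le j_{(N-3)/2}$. In this range $\|l_{p,m}(t)\|_2\le L\le\zeta^{\rm res}$ holds for every starting vector. In the free Schrödinger example of [Ja20, Subsection 4.1], where $p=0$, $m=20$ and $r=2$, no starting vector can cause oscillations before $t=j_{17/2}/2\approx6.4$.

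### 4.2 A barrier for the step size

In this subsection $p=0$, and arbitrary estimates are admitted. Call $K<\infty$ *admissible* for $\tau>0$ if there is a function $\zeta$ of the data $(\beta,H_m,h,t,c,r)$ such that
$$\zeta\le\|l_{0,m}(t)\|_2\le K\zeta$$
for all problems, of any dimension, that satisfy (D) with $rt=\tau$. Let $K_m(\tau)$ be the infimum of the admissible $K$, with $\inf\emptyset=\infty$. Define $K_m^S(\tau)\le K_m(\tau)$ in the same way with (S).

**Proposition 1.** *Normalize $c=0$, $r=1$. A constant $K$ is admissible for $\tau$ if and only if*
$$|f_{X,z}(\tau)|\le K\,|f_{X,a}(\tau)|\quad\text{for all }X\in D^m\text{ and }a,z\in D. \tag{4.2}$$
*The same holds in the setting (S), with $S$ in place of $D$.*

*Proof.* If (4.2) holds, take $\zeta=\min_z\zeta^{(z)}$ and use (2.3).

Conversely, let $K$ be admissible. Let $U$ be the lower shift matrix of order $m+1$. For $0<\varepsilon<1/2$ put
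$$A_\varepsilon(z)=(1-2\varepsilon)\operatorname{diag}(x_1,\dots,x_m,z)+\varepsilon(U-U^*),\qquad v=e_1. \tag{4.3}$$
This matrix has norm at most $1$, and it is skew-Hermitian if the nodes are imaginary. The Arnoldi method returns $V_{m+1}=I$, $h=\varepsilon$, and the leading $m\times m$ block as $H_m$. None of these depends on $z$. So the error norm for $A_\varepsilon(z)$ is at most $K$ times the error norm for $A_\varepsilon(a)$.

As $\varepsilon\to0$, the Ritz values tend to $X$ and $A_\varepsilon(z)$ tends to a diagonal matrix. By (2.2),
$$\varepsilon^{-m}\|l_{0,m}(\tau)\|_2\to|f_{X,z}(\tau)|. \tag{4.4}$$
This proves (4.2). ∎

By (4.1) we have $K_m^S(\tau)\le\sqrt2$ for $\tau\le(m+1)/2$. To describe larger steps, put
$$B_m(\tau)=\frac1{w_{m/2}(\tau)}\int_0^\tau w_{m/2}(s)\,ds,\qquad0<\tau<j_{m/2}.$$
We recall the classical expansion
$$j_\nu=\nu+1.8557\ldots\nu^{1/3}+O(\nu^{-1/3}). \tag{4.5}$$

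**Theorem 5.** *Let $p=0$.*

*(a) For every $m$ and $\tau<j_{m/2}$ we have $K_m(\tau)<\infty$ and $K_m^S(\tau)\le1+2B_m(\tau)$.*

*(b) Let $m$ be odd. Then $K_m^S(\tau)\ge\sqrt{1+B_m(\tau)^2}$ for $\tau<j_{m/2}$, and $K_m(\tau)=K_m^S(\tau)=\infty$ for all $\tau\ge j_{m/2}$.*

*(c) For all sufficiently large even $m$ we have $K_m(\tau)=K_m^S(\tau)=\infty$ for all $\tau\ge j_{m/2}+1$.*

*Proof.* We use Proposition 1 throughout.

(a) By Theorem 1 with $k=m+1$, the continuous function $(X,a)\mapsto f_{X,a}(\tau)$ has no zero on the compact set $D^{m+1}$. Hence $K_m(\tau)<\infty$.

The recurrence for divided differences reads
$$f_{X,z}=f_{X,a}+(z-a)f_{X,a,z}. \tag{4.6}$$
For nodes in $S$, (2.1) and Corollary 1 give
$$|f_{X,a,z}(\tau)|\le\int_0^\tau|f_{X,a}(s)|\,ds\le B_m(\tau)\,|f_{X,a}(\tau)| .$$
Since $|z-a|\le2$, the bound for $K_m^S$ follows.

For (b) and (c) we first show that a single zero suffices. Suppose $f_{X,a}(\tau_0)=0$ for some nodes in $S$ and some $\tau_0>0$. For $\tau\ge\tau_0$, multiplying the nodes by $\tau_0/\tau$ moves this zero to $\tau$. Moreover, $z\mapsto f_{X,z}(\tau)$ never vanishes identically on $S$, because $e^{\tau z}$ is not a polynomial. Thus (4.2) fails for every $K$, and $K_m^S(\tau)=\infty$ for all $\tau\ge\tau_0$.

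(b) Choose $(X,a)=X_{m+1}^*$ with $a=i$, and $z=0$. By (3.3), $f_{X,a}$ vanishes at $j_{m/2}$. For smaller $\tau$, (4.6) gives
$$f_{X,0}(\tau)/f_{X,i}(\tau)=1-iB_m(\tau). \tag{4.7}$$

(c) Choose $X=X_m^*$, $a=0$ and $\nu=(m-1)/2$. Then $f_{X,0}(\tau)=C_m\int_0^\tau w_\nu$, which is positive at $\tau=j_\nu$. We show that it is negative at $j_\nu+5/4$ for large $m$.

The function $W_\nu(u)=w_\nu(j_\nu+u)/w_\nu'(j_\nu)$ solves
$$W''-\frac{2\nu-1}{j_\nu+u}\,W'+W=0,\qquad W(0)=0,\quad W'(0)=1 .$$
By (4.5) the coefficient tends to $2$. So $W_\nu(u)\to ue^u$ locally uniformly, together with the first derivative. In particular $(\log|W_\nu|)'(-2)\to1/2$.

The product formula for $J_\nu$ shows that $w_\nu$ is log-concave on $(0,j_\nu)$. For large $\nu$ it follows that
$$|W_\nu(u)|\le|W_\nu(-2)|\,e^{(u+2)/3}\qquad(-j_\nu<u\le-2).$$
Dominated convergence now gives
$$\int_{-j_\nu}^{5/4}W_\nu(u)\,du\to\int_{-\infty}^{5/4}ue^u\,du=\tfrac14e^{5/4}>0 .$$
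Since $w_\nu'(j_\nu)<0$, the function $f_{X,0}$ has a zero between $j_\nu$ and $j_\nu+5/4$. Finally, (4.5) gives $j_{m/2}-j_\nu\to1/2$, so this zero is smaller than $j_{m/2}+1$ for large $m$. ∎

For odd $m$, Theorem 5 determines $K_m^S(\tau)$ within a factor $\sqrt5$ on the whole range where it is finite.

## 5 Examples: sharpness of the constants

Let $p=0$, $c=0$, $r=1$ and $t=(m+1)\theta$. By (4.4), the ratio $\|l_{0,m}(t)\|_2/\zeta^{(a)}$ for the matrices (4.3) tends to $|f_{X,z}(t)/f_{X,a}(t)|$ as $\varepsilon\to0$. We evaluate this limit for $m\to\infty$ in two cases.

**One cluster of Ritz values.** For $X=(x,\dots,x)$ and $\theta|z-x|<1$, dominated convergence gives
$$\frac{m!}{t^me^{tx}}f_{X,z}(t)=\sum_{j\ge0}\frac{m!\,(t(z-x))^j}{(m+j)!}\to\frac1{1-\theta(z-x)} .$$
Take $x=-1$. The choice $(z,a)=(-1,\alpha)$ yields the lower constant of Theorem 3(a), and $(z,a)=(1,-\alpha)$ yields the upper one. The choice $x=z=i$, $a=0$ yields the upper constant $\sqrt{1+\theta^2}$ of Theorem 3(b). For given $\theta$ and $\alpha$, none of these can be replaced by a better constant independent of $m$.

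**Two clusters of Ritz values.** Let $m$ be odd, $\theta=1/2$, $(X,z)=X_{m+1}^*$ with $z=i$, and $a=0$. By (4.7) the ratio is $(1+B_m(t)^2)^{-1/2}$, where $t=\nu+1/2$ and $\nu=m/2$.

For fixed $u$ one has $J_\nu(\nu+u)\sim C\nu^{-1/3}$, with $C>0$ independent of $u$ [Wa44, §8.42]. Hence $w_\nu(t-u)/w_\nu(t)\to e^{-u}$, and Fatou's lemma gives $\liminf B_m(t)\ge1$. So the constant $1/\sqrt2$ in Theorem 3(b) is best possible. By Theorem 5(b) and (4.1), we also have $K_m^S((m+1)/2)\to\sqrt2$ along odd $m$.

## 6 Conclusions and outlook

Under (D) and for $rt<(m+p+1)/2$, Saad's estimate with a center in $D$ controls the Krylov error from both sides. Under (S), multiplying $\zeta^{(c)}$ by $1.12$ gives a rigorous upper bound in this range, which exceeds the true error by a factor of less than $1.6$. For the exponential, no estimate based on the same data extends the range of uniform two-sided bounds by more than $O(m^{1/3})$.

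The barrier is a worst-case statement, and the examples behind it have small subdiagonal entries. It does not exclude good estimates for larger steps on restricted classes of problems, such as Hermitian ones. The exact barrier for even $m$ and for $p\ge1$, and the effect of rounding errors, are not determined here.

## Appendix A. A Riccati comparison for divided differences

*Proof of Theorem 1.* Let $c=0$ and $r=1$. Write $f=f_X$, $g=g_X$, $q=q_\nu$, and $\langle u\rangle=\frac1k\sum_ju_j$. Products of vectors are taken componentwise. Let $T\in(0,\infty]$ be the first positive zero of $f$. On $(0,T)$ define the complex weights
$$y_j=\frac{k\,f_{X,x_j}}{t\,f},\qquad j=1,\dots,k. \tag{A.1}$$

Differentiating $f_{X+b}=e^{tb}f_X$ at $b=0$ gives $\sum_jf_{X,x_j}=tf$. Differentiating this in $t$ and using (2.1) gives $\sum_jx_jf_{X,x_j}=tf'-(k-1)f$. Therefore
$$\langle y\rangle=1,\qquad\langle xy\rangle=g. \tag{A.2}$$
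Again by (2.1),
$$y_j'=(x_j-g)\,y_j-\frac kt\,(y_j-1).$$

Put $\sigma=\langle|y-1|^2\rangle^{1/2}$. Since $\langle y\rangle=1$, we have
$$\langle|y|^2\rangle=1+\sigma^2,\qquad\langle|y-1-\sigma^2|^2\rangle=\sigma^2(1+\sigma^2).$$
By (A.2), $|x_j|\le1$ and the Cauchy–Schwarz inequality,
$$\tfrac12(\sigma^2)'=\operatorname{Re}\langle\bar yy'\rangle=\operatorname{Re}\bigl\langle xy\,(\bar y-1-\sigma^2)\bigr\rangle-\frac kt\sigma^2\le\sigma(1+\sigma^2)-\frac kt\sigma^2 .$$
Thus, wherever $\sigma>0$,
$$\sigma'\le1+\sigma^2-\frac kt\,\sigma. \tag{A.3}$$
As $k=2\nu+1$, the corresponding equation is the one for $q$ in (3.2).

For $t\to0$, the expansion $f_X=\frac{t^{k-1}}{(k-1)!}(1+t\langle x\rangle+O(t^2))$ and its analogue for $f_{X,x_j}$ give
$$y_j=1+\frac{t\,(x_j-\langle x\rangle)}{k+1}+O(t^2).$$
So $\sigma\le t/(k+1)+O(t^2)$, while $q=t/(k+1)+O(t^3)$.

For $\kappa>1$ let $Q(t)=q(\kappa t)$. Then $\sigma<Q$ for small $t$, and $Q'=\kappa(1+Q^2)-kQ/t$. At a first point of $(0,\min\{T,j_\nu/\kappa\})$ with $\sigma=Q$, we would have $\sigma>0$ and $\sigma'\ge Q'$. This contradicts (A.3). Letting $\kappa\to1$, we obtain $\sigma\le q$ on $(0,\min\{T,j_\nu\})$.

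On this interval (A.2) gives
$$|g-\langle x\rangle|=\bigl|\bigl\langle(x-\langle x\rangle)(y-1)\bigr\rangle\bigr|\le(\operatorname{var}X)^{1/2}\,q .$$
If $T<j_\nu$, then $g$ would stay bounded as $t\uparrow T$, although it has a pole at $T$. Hence $T\ge j_\nu$. ∎

We record a bound for $q$. As long as $q\le1$, (3.2) gives $(t^kq)'=t^k(1+q^2)\le2t^k$, and so $q\le2t/(k+1)$. Thus $q$ cannot reach $1$ before $t=(k+1)/2$. Since $q\to\infty$ at $j_\nu$, we conclude that
$$j_{(k-1)/2}>\frac{k+1}2,\qquad q_{(k-1)/2}(t)\le\frac{2t}{k+1}\quad\text{for }0<t\le\frac{k+1}2. \tag{A.4}$$

## Appendix B. A complex mean value theorem for divided differences

The proof uses downward induction on the number of nodes, in the manner of value region arguments for continued fractions such as Worpitzky's.

*Proof of Theorem 2.* Let $c=0$ and $r=1$. By Theorem 1 and (A.4), every list $X\in D^\ell$ with $\ell\ge k$ satisfies
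$$f_X(t)\ne0,\qquad|g_X(t)-\operatorname{avg}X|\le\frac{2t}{\ell+1}. \tag{B.1}$$
By continuity we may assume $t<k/2$. Fix $\Gamma>1$ with $\Gamma t\le k/2$.

For $X\in D^\ell$ put $\vartheta=t/\ell\le1/(2\Gamma)$ and $\omega_j=g_{X,x_j}(t)$. Define $y_j$ and $\langle\cdot\rangle$ as in Appendix A, with $\ell$ in place of $k$. Then (3.5) says
$$1/y_j=1+\vartheta(\omega_j-x_j). \tag{B.2}$$
Multiply by $y_j$, average, and use (A.2). This gives
$$g_X(t)=\langle xy\rangle=\langle\omega y\rangle. \tag{B.3}$$

(a) We claim that $|g_X(t)|\le\Gamma$ for all $X\in D^\ell$ and all $\ell\ge k$. For large $\ell$ this follows from (B.1). Assume it for $\ell+1$, and let $X\in D^\ell$. Then $|\omega_j|\le\Gamma$.

For $|u|=1$ put $a_j=\Gamma-ux_j$ and $b_j=\Gamma-u\omega_j$. Both lie in the disc with center $\Gamma$ and radius $\Gamma$, so
$$|a_j|^2\le2\Gamma\operatorname{Re}a_j,\qquad|b_j|^2\le2\Gamma\operatorname{Re}b_j .$$
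By (B.2) we have $1/y_j=1+\vartheta\bar u(a_j-b_j)$. Hence
$$\frac{\operatorname{Re}\bigl((a_j+b_j)y_j\bigr)}{|y_j|^2}\ge\operatorname{Re}(a_j+b_j)-\vartheta\,|a_j^2-b_j^2|\ge\Bigl(\frac1{2\Gamma}-\vartheta\Bigr)\bigl(|a_j|^2+|b_j|^2\bigr)\ge0 .$$
With (B.3) and $\langle y\rangle=1$ we obtain
$$2\operatorname{Re}\bigl(\Gamma-u\,g_X(t)\bigr)=\operatorname{Re}\langle(a+b)y\rangle\ge0 .$$
As $u$ is arbitrary, $|g_X(t)|\le\Gamma$. This completes the induction, and (a) follows as $\Gamma\to1$.

(b) We claim that $\operatorname{Im}g_X(t)-\operatorname{Re}g_X(t)\le\Gamma$ for all $X\in S^\ell$ and all $\ell\ge k$. Again (B.1) covers large $\ell$. Assume the claim for $\ell+1$, and let $x_j=i\eta_j$ with $\eta_j\in[-1,1]$.

The real weights $d_j=\operatorname{Re}y_j+\operatorname{Im}y_j$ satisfy $\langle d\rangle=1$. By (B.2) and the induction hypothesis,
$$\frac{d_j}{|y_j|^2}=1+\vartheta\,(\operatorname{Re}\omega_j-\operatorname{Im}\omega_j+\eta_j)\ge1-\vartheta(\Gamma+1)\ge0 .$$
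From $g_X(t)=i\langle\eta y\rangle$ we therefore get
$$\operatorname{Im}g_X(t)-\operatorname{Re}g_X(t)=\langle\eta d\rangle\in[-1,1].$$
This completes the induction, and it shows that $|\operatorname{Im}g_X-\operatorname{Re}g_X|\le1$ for $\ell=k$.

Conjugating the nodes conjugates $g_X(t)$, so also $|\operatorname{Im}g_X+\operatorname{Re}g_X|\le1$. The two inequalities together are (b). ∎
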